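# Conditional tail index estimators with concomitant-dependent weights: the sharp oscillation condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Up to a smoothing error, the estimators of Gardes, Guillou and Schorgen (2012) are weighted sums of $k$ log-spacings. The weights depend on the concomitants, that is, on the covariates attached to the largest observations. Asymptotic normality was proved there under $k^2\omega\to0$, where $\omega$ is the oscillation of the log-quantile function over the window. For continuous distributions satisfying the usual second order condition, we show that $k^{3/2}\omega\to0$ is enough. This holds conditionally on the concomitants and for all individually negligible weights depending on them. An example shows that no weaker bound on $\omega$ gives this conclusion. When $k^{3/2}\omega\to\infty$, the concomitants can even determine the standardized error of Hill's estimator in the limit. The method also applies to the ranking of $m$ independent variables whose continuous distribution functions differ by $O(m^{-3/2})$. For a given mean square heterogeneity, the riffle shuffle is asymptotically the farthest of these rankings from uniform.

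**Keywords:** Heavy tails; Concomitants; Conditional asymptotic normality; Ranks; Riffle shuffle.

**AMS Subject Classifications:** 62G32, 62G30, 62E20, 60C05.

## 1 Introduction

A conditional tail index is usually estimated from the $k$ largest observations whose covariates fall in a small ball. These observations are not identically distributed. Gardes and Girard (2010) and Gardes *et al.* (2010) measure their heterogeneity by the oscillation $\omega$ of the log-quantile function, and assume that $k^2\omega\to0$. Since the smallest of the $k$ upper log-spacings is of order $k^{-2}$, the largest observations then keep the ranking of a coupled homogeneous sample.

For estimators with fixed smooth weights, much less is needed. Conditions comparable to $k^{1/2}\omega\to0$ appear, for random designs, in Daouia *et al.* (2011) and Gardes and Stupfler (2014). The class of Gardes *et al.* (2012) is different, because its weights are functions of the ranking. The proof given there applies Lyapunov's theorem with these weights held fixed. It thus uses the independence of ranks and order statistics, a property of homogeneous samples. We ask how much heterogeneity this property tolerates.

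Hellinger approximations for nearest neighbours (Falk *et al.*, 2004, Theorem 3.5.2; Bugni *et al.*, 2026) do not answer the question. They require the densities to be close, which a small $\omega$ does not imply. Exact properties of rankings of independent variables are studied by Turvey (2026) and by Vila and Almeida (2026). The closest quantitative result we know concerns card shuffling. For a riffle shuffle of $m$ cards with $a$ packets, the absence of ties gives uniformity when $m^2/a\to0$ (Aldous and Diaconis, 1986). Bayer and Diaconis (1992) used an exact formula to show that the true condition is $m^{3/2}/a\to0$. See Sellke *et al.* (2025) for other riffle shuffles.

We prove that the same improvement holds for general independent continuous observations, where no such formula is available. Under $k^{3/2}\omega\to0$, weighted sums of log-spacings with individually negligible weights are asymptotically normal given the concomitants. We then construct a model showing that this condition cannot be weakened. Finally, at the critical scale, we show that the Bayer–Diaconis limit is an upper bound for all rankings with the same mean square heterogeneity. Our proofs reveal the ranks one at a time, as in the partial likelihood of Cox (1975). They also use the chain rule for entropy, which Morris (2009) applied to other shuffles.

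Section 2 introduces the estimators. The sharp condition is stated in Section 3, and the ranking of the whole sample is treated in Section 4. Section 5 contains the proofs.

## 2 A class of weighted estimators

Let $(E,d)$ be a metric space. For $x'\in E$, let $\overline F(\cdot,x')$ be the survival function of a positive response and $q(\alpha,x')=\inf\{y:\overline F(y,x')\le\alpha\}$. We fix $x\in E$ and suppose that

$$q(\alpha):=q(\alpha,x)=\alpha^{-\gamma}\ell(1/\alpha),$$

with $\gamma>0$ and $\ell$ slowly varying. There are $n$ independent observations at non random design points, which may depend on $n$. Those with a design point in the ball $B(x,h_{1,n})$ are relabelled $(Y_1,x_1),\dots,(Y_m,x_m)$. Put

$$\omega_n(a)=\sup\left\{\left|\log\frac{q(\alpha,x')}{q(\alpha,x'')}\right|:\ a<\alpha<1-a,\ x',x''\in B(x,h_{1,n})\right\},$$

and $\omega=\omega_n(m^{-1-\delta})$ for a fixed $\delta>0$.

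Define the labels $J_r$ by $Y_{J_1}>Y_{J_2}>\cdots$. For $k=k_n<m$, the vector $J=(J_1,\dots,J_{k+1})$ records the concomitants, and the rescaled log-spacings are

$$Z_r=r\log(Y_{J_r}/Y_{J_{r+1}}),\qquad r=1,\dots,k.$$

We study the estimators $\sum_{r\le k}w_rZ_r$, where $w=(w_1,\dots,w_k)\ne0$ is any function of $J$. Its Euclidean norm is denoted by $\|w\|$.

The estimators of Gardes *et al.* (2012) arise as follows. Give $Y_j$ a mass proportional to $H_j=H(d(x,x_j)/h_{1,n})\ge0$, and convolve this probability distribution with a density supported by $[-h_{2,n},h_{2,n}]$. Let $\widehat q_n$ be the resulting upper quantile function, and let $\beta_r=\sum_{i\le r}H_{J_i}/\sum_{j\le m}H_j$. For a function $\Psi$ with $\int_0^u\Psi(\alpha,u)d\alpha=0$, set

$$\widehat\gamma=\int_0^{\beta_k}\Psi(\alpha,\beta_k)\log\widehat q_n(\alpha)\,d\alpha.$$

If the convolution is omitted, summation by parts turns $\widehat\gamma$ into $\sum w_rZ_r$ with

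$$w_r=\frac1r\int_0^{\beta_r}\Psi(\alpha,\beta_k)\,d\alpha.\tag{1}$$

We also need a family of deterministic weights. Let $\mathcal W$ be the set of continuous $\Phi\ge0$ on $[0,1]$ such that $\int_0^1\Phi=1$ and $t\Phi(t)$ is continuously differentiable on $[0,1]$. Put $w^\Phi_r=\Phi(r/k)/k$. The choice $\Phi=1$ gives Hill's estimator. The functions $(1+1/\theta)(1-t^\theta)$, $\theta>0$, studied by Gardes *et al.* (2012) also belong to $\mathcal W$.

## 3 Main results

The following assumptions are used.

**(A.1)** All conditional distribution functions are continuous, and $\ell(y)=c\exp\int_1^y\Delta(v)v^{-1}dv$ with $c>0$ and $\Delta(v)\to0$.

**(A.2)** The function $\Delta$ is ultimately of constant sign, and $|\Delta|$ is regularly varying with index $\rho<0$.

**(A.3)** $k\to\infty$, $m/k\to\infty$ and $k^{1/2}\Delta_n=O(1)$, where $\Delta_n=\Delta(m/k)$.

Continuity ensures that $J$ is well defined. The other requirements are among those of Gardes *et al.* (2012). Write

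$$\gamma_r=\gamma+\Delta_n\Big(\frac r{k+1}\Big)^{-\rho},\qquad \mathcal T(w)=\frac1{\gamma\|w\|}\sum_{r=1}^kw_r(Z_r-\gamma_r),\qquad\mathcal T_\Phi=\mathcal T(w^\Phi).$$

Let $\mathcal U_l$ be the law of $l$ uniform draws without replacement from $\{1,\dots,m\}$, and $\mathcal E$ the standard exponential law. Total variation distance is denoted by $d_{TV}$. A sequence of statistics is called *conditionally normal* if the Kolmogorov distance between its conditional law given $J$ and $\mathcal N(0,1)$ tends to zero in probability.

Our first result is an exponential representation of the log-spacings that keeps track of the concomitants.

**Theorem 1.** *Assume **(A.1)**–**(A.3)** and $k\omega\to0$. There are independent standard exponential variables $\xi_1,\dots,\xi_k$, defined on the same space as the sample, such that, uniformly in $r\le k$,*

$$Z_r=\{\gamma_r+o_{\mathbb P}(\Delta_n)\}\,\xi_r+O_{\mathbb P}(r\omega)(1+\xi_r).\tag{2}$$

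*Moreover, with $C$ depending only on $\gamma$,*

$$d_{TV}\big(\mathcal L(J,\xi_1,\dots,\xi_k),\ \mathcal U_{k+1}\otimes\mathcal E^{\otimes k}\big)\le Ck^{3/2}\omega+o(1).\tag{3}$$

**Corollary 1.** *Assume **(A.1)**–**(A.3)** and $k^{3/2}\omega\to0$. Let $w$ be a function of $J$ with $\max_r|w_r|/\|w\|\to0$ in probability.*

*i) The statistic $\mathcal T(w)$ is conditionally normal.*

*ii) Suppose also that $w$ is given by (1), that $(k\|w\|^2)^{-1}=O_{\mathbb P}(1)$, that $\sup_u\int_0^u|\Psi(\alpha,u)|d\alpha<\infty$ and that $k^{1/2}h_{2,n}/q(k/m)\to0$. Then $(\widehat\gamma-\sum w_r\gamma_r)/(\gamma\|w\|)$ is conditionally normal.*

The centring and scaling in ii) are those of Theorem 1 in Gardes *et al.* (2012). The two conditions on $w$ follow from their assumption (B.1) when its bounding functions are monotone. Their assumption (B.2) on the increments of the weights is not needed.

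For comparison, we record the elementary unconditional result for fixed smooth weights. It is of the known type recalled in Section 1.

**Proposition 1.** *Assume **(A.1)**–**(A.3)** and $k^{1/2}\omega\to0$. Then $\mathcal T_\Phi\xrightarrow d\mathcal N(0,1)$ for every $\Phi\in\mathcal W$.*

One might hope to reach the exponent $1/2$ in Corollary 1 as well. The next theorem shows that $3/2$ is the limit.

**Theorem 2.** *Fix a distribution at $x$ and sequences $k<m\le n$ satisfying **(A.1)**–**(A.3)**. Let $\overline\omega_n$ be non-increasing, with $\liminf k^{3/2}\overline\omega_n>0$. There exist a model on a set $E\subset\mathbb R$, a triangular design and radii $h_{1,n}\to0$ with the following properties. The law at $x$ is the given one. Every conditional law is continuous and coincides with it far enough in the tail. The ball contains $m$ design points, and $\omega_n(a)\le\overline\omega_n$ for all $a$. Furthermore:*

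*i) $\liminf d_{TV}(\mathcal L(J),\mathcal U_{k+1})>0$.*

*ii) For every $\Phi\in\mathcal W$, the statistic $\mathcal T_\Phi$ converges in distribution to $\mathcal N(0,1)$ but is not conditionally normal.*

*iii) For any distinct $\Phi_1,\Phi_2\in\mathcal W$, there is a choice $w\in\{w^{\Phi_1},w^{\Phi_2}\}$, depending only on $J$, such that $\mathcal T(w)$ does not converge in distribution to $\mathcal N(0,1)$.*

*iv) If $k^{3/2}\overline\omega_n\to\infty$, then for every $\Phi\in\mathcal W$ there are functions $\mathcal G_n$ such that $\mathcal T_\Phi-\mathcal G_n(J)\to0$ in probability.*

Thus, below the scale $\omega\asymp k^{-3/2}$, the standardized error of Hill's estimator is always asymptotically independent of the concomitants. Above that scale, it can be asymptotically a function of them.

By iii), the condition of Corollary 1 i) is also sharp for unconditional normality over all weights depending on $J$. We do not claim that it is necessary for the unconditional normality of one given estimator. Proposition 1 shows that it need not be.

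## 4 The case of the whole sample

For the complete ranking, no tail assumption is needed and the best constant can be found. Let $X_1,\dots,X_m$ be independent, with continuous distribution functions $F_1,\dots,F_m$ that may depend on $m$. Let $F_\bullet=m^{-1}\sum F_j$, and let $\pi$ be the permutation that sorts the sample. Define

$$\kappa=\max_j\|F_j-F_\bullet\|_\infty,\qquad\tau^2=m^2\sum_{j=1}^m\min_{c\in\mathbb R}\int(F_j-F_\bullet-c)^2dF_\bullet.$$

The summands are the discrepancies of Watson (1961), and $\tau\le m^{3/2}\kappa$.

**Theorem 3.** *i) For every $m$, $d_{TV}(\mathcal L(\pi),\mathcal U_m)\le44\,m^{3/2}\kappa$.*

*ii) If $m\to\infty$ and $m^{3/2}\kappa=O(1)$, then*

$$d_{TV}(\mathcal L(\pi),\mathcal U_m)\le\mathbb P\big(|\mathcal N(0,1)|\le\tau/2\big)+o(1).\tag{4}$$

The bound (4) is attained for every positive limit of $\tau$. To see this, take

$$X_j=\frac1a\Big(K_j+\frac{j-U_j}m\Big),$$

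where the $K_j$ are uniform on $\{0,\dots,a-1\}$, the $U_j$ are uniform on $(0,1)$, and all are independent. Sorting these variables is an inverse riffle shuffle with $a$ packets. Here $F_\bullet(t)=t$ and $\kappa\le1/a$. Outside a set of measure $1/m$, the function $a(F_j(t)-t)$ equals a constant minus the fractional part of $at-j/m$. Hence $\tau^2\sim m^3/(12a^2)$.

If $a$ runs through powers of two and $a/m^{3/2}\to c\in(0,\infty)$, the distance to uniformity tends to $\mathbb P(|\mathcal N(0,1)|\le1/(4c\sqrt3))$ by Bayer and Diaconis (1992, Theorem 4). This is the limit of the right-hand side of (4).

## 5 Proofs

### 5.1 Preliminary results

Let $T_1,\dots,T_m$ be independent variables in $(0,t_*)$, where $t_*\le\infty$. Suppose that their cumulative hazards $\Lambda_j(t)=-\log\mathbb P(T_j>t)$ are finite and continuous on $[0,t_*)$. Write $\Lambda_j=\Lambda_0+e_j$ for some common function $\Lambda_0$.

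Let $S_1<\dots<S_m$ be the ordered values, $S_0=0$, and $J_1,\dots,J_m$ the corresponding labels. Lemma 2 will identify the first $k+1$ labels with those of Section 2. Put

$$\mathcal F_r=\sigma(J_i,S_i:i\le r),\qquad A_r=\{1,\dots,m\}\setminus\{J_1,\dots,J_{r-1}\},\qquad N_r=m-r+1.$$

For a set $A$ of $N$ labels, let $\Lambda_A=\sum_{j\in A}\Lambda_j$ and $e_A=N^{-1}\sum_{j\in A}e_j$. For $j\in A$, define

$$P_A\varphi(t)=\int_t^{t_*}\varphi(u)e^{\Lambda_A(t)-\Lambda_A(u)}d\Lambda_A(u),\qquad p_j(A,t)=\int_t^{t_*}e^{\Lambda_A(t)-\Lambda_A(u)}d\Lambda_j(u)>0.$$

Given that all variables in $A$ exceed $t$, $P_A\varphi(t)$ is the mean of $\varphi$ at their minimum, and $p_j(A,t)$ is the probability that this minimum is $T_j$. Finally, let

$$D_j(A,t)=Np_j(A,t)-1,\qquad v_r=\frac1{N_r}\sum_{j\in A_r}D_j(A_r,S_{r-1})^2,$$

$$W_r=\Lambda_{A_r}(S_r)-\Lambda_{A_r}(S_{r-1}),\qquad W_r'=W_r+\log\frac{1+D_{J_r}(A_r,S_{r-1})}{1+D_{J_r}(A_r,S_r)}.$$

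The first lemma expresses the law of the next label through the cumulative hazards, without using their derivatives.

**Lemma 1.** *i) $D_j(A,t)=N(P_A-I)(e_j-e_A)(t)$.*

*ii) The variable $W_r$ has law $\mathcal E$ given $\mathcal F_{r-1}$. The variable $W_r'$ has law $\mathcal E$ given $(\mathcal F_{r-1},J_r)$.*

*iii) The total variation distance between the law of $((J_r)_{r\le l},(W_r')_{r\le l})$ and $\mathcal U_l\otimes\mathcal E^{\otimes l}$ is at most $(\frac12\sum_{r\le l}\mathbb Ev_r)^{1/2}$.*

**Proof** – Fubini's theorem gives $p_j(A,t)=(P_A-I)\Lambda_j(t)$. Summing over $j$ gives $(P_A-I)\Lambda_A=1$, and i) follows.

Given $\mathcal F_{r-1}$, the variables in $A_r$ are independent and conditioned to exceed $S_{r-1}$. So, for $t\ge S_{r-1}$,

$$\mathbb P(J_r=j,\ S_r>t\mid\mathcal F_{r-1})=e^{\Lambda_{A_r}(S_{r-1})-\Lambda_{A_r}(t)}\,p_j(A_r,t).$$

Thus $e^{-W_r}$ and $e^{-W_r'}$ are the values at $S_r$ of its conditional survival functions given $\mathcal F_{r-1}$ and given $(\mathcal F_{r-1},J_r)$. These functions are continuous, which proves ii).

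By ii), the conditional law of $(J_r,W_r')$ given $\mathcal F_{r-1}$ is $p_\cdot(A_r,S_{r-1})\otimes\mathcal E$. Its Kullback–Leibler divergence from the product of the uniform law on $A_r$ and $\mathcal E$ is at most the chi-square divergence $v_r$. By convexity, conditioning only on the earlier pairs $(J_i,W_i')$ does not increase the mean divergence. The chain rule and Pinsker's inequality give iii). ■

The next lemma puts the regression model in this form. Let $V_j=\overline F(Y_j,x_j)$. These variables are independent and uniform, and $Y_j=q(V_j,x_j)$ almost surely. Increasing order statistics are denoted by $V_{(r)}$, and similarly for other samples.

**Lemma 2.** *Assume **(A.1)**–**(A.3)** and $\omega\to0$. For large $n$, there are independent atomless variables $X_j\in(0,1)$ with $|\log(X_j/V_j)|\le2\omega/\gamma$ such that:*

*i) The variables $T_j=-\log(1-X_j)$ lie within a factor two of $-\log(1-V_j)$. Their cumulative hazards satisfy $|\Lambda_j(t)-t|\le5\omega t/\gamma$ for all $t\ge0$.*

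*ii) With probability tending to one, the $r$th largest response equals $q(X_{(r)})$ and has the same label as $X_{(r)}$, for all $r\le k+1$.*

*iii) Uniformly in $r\le k$, $Z_r=\{\gamma_r+o_{\mathbb P}(\Delta_n)\}\zeta_r$, where $\zeta_r=r\log(X_{(r+1)}/X_{(r)})$.*

**Proof** – Choose $\alpha_0<1/2$ such that $|\Delta(1/\alpha)|\le\gamma/2$ on $(0,\alpha_0]$. There, $-\log q$ has slope between $\gamma/2$ and $3\gamma/2$ as a function of $\log\alpha$. If $m^{-1-\delta}<V_j\le\alpha_0/2$, then $|\log Y_j-\log q(V_j)|\le\omega$, and we define $X_j\in(0,\alpha_0)$ by $q(X_j)=Y_j$. Otherwise we put $X_j=V_j$. This gives the bound on $\log(X_j/V_j)$.

On $(0,1/2]$, the function $\log(-\log(1-\alpha))$ is 2-Lipschitz in $\log\alpha$. Hence $T_j$ is within a factor $e^{4\omega/\gamma}$ of the standard exponential variable $-\log(1-V_j)$, which proves i).

With probability tending to one, $V_{(1)}>m^{-1-\delta}$ and $V_{(k+1)}\le2k/m$. Then $X_{(k+1)}\le3k/m$. On the other hand, $V_j>\alpha_0/2$ implies $Y_j\le e^\omega q(\alpha_0/2)<q(3k/m)$. This proves ii). On the same event,

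$$Z_r=r\int_{X_{(r)}}^{X_{(r+1)}}\{\gamma+\Delta(1/\alpha)\}\frac{d\alpha}\alpha.$$

Since $\rho<0$, $\Delta(m/(ks))/\Delta_n\to s^{-\rho}$ uniformly on $(0,3]$ (Bingham *et al.*, 1987, Theorem 1.5.2). Also, $\max_{r\le k+1}|mX_{(r)}-r|=o_{\mathbb P}(k)$. This proves iii). ■

For smooth weights, we use the variables

$$L_r=\sum_{i=r}^k\frac{\zeta_i-1}i=\log\frac{X_{(k+1)}}{X_{(r)}}-\sum_{i=r}^k\frac1i.$$

Let $\zeta_r^0$ and $L_r^0$ be defined like $\zeta_r$ and $L_r$, with the $V_j$ in place of the $X_j$. By Rényi's representation, the $\zeta_r^0$ are independent with law $\mathcal E$.

**Lemma 3.** *Assume **(A.1)**–**(A.3)** and $k^{1/2}\omega\to0$. Then $\mathbb E|L_r|=O(r^{-1/2})$ uniformly in $r\le k$. For $\Phi\in\mathcal W$ and $Q(t)=t\Phi(t)$,*

$$\begin{aligned}\|\Phi\|_2\,\mathcal T_\Phi&=k^{1/2}\sum_{r=1}^k\Big\{Q\Big(\frac rk\Big)-Q\Big(\frac{r-1}k\Big)\Big\}L_r+o_{\mathbb P}(1)\\&=k^{-1/2}\sum_{r=1}^k\Phi(r/k)(\zeta_r^0-1)+o_{\mathbb P}(1).\end{aligned}$$

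**Proof** – We have $|L_r-L_r^0|\le4\omega/\gamma$ and $\mathbb E(L_r^0)^2\le2/r$, which gives the first claim. If $a_0=0$, then

$$\sum_{r=1}^k\frac{a_r}r(\zeta_r-1)=\sum_{r=1}^k(a_r-a_{r-1})L_r.$$

When the increments of $a_r$ are $O(1/k)$, this sum is $O_{\mathbb P}(k^{-1/2})$, and it changes by $O(\omega)$ if $\zeta$ is replaced by $\zeta^0$.

Taking $a_r=r/k$ gives $\sum\zeta_r=O_{\mathbb P}(k)$, so the remainder in Lemma 2 iii) is negligible. Taking $a_r=Q(r/k)(r/(k+1))^{-\rho}$ gives $\sum w_r^\Phi(\gamma_r-\gamma)(\zeta_r-1)=o_{\mathbb P}(k^{-1/2})$. It remains to take $a_r=Q(r/k)$ and to use $k^{1/2}\|w^\Phi\|\to\|\Phi\|_2$. ■

### 5.2 Proofs of the main results

**Proof of Theorem 1** – Apply Lemma 1 to the $T_j$ of Lemma 2, with $\Lambda_0(t)=t$ and $\varepsilon=5\omega/\gamma\le1/2$. The identity $(P_A-I)\Lambda_A=1$ gives $NP_A\mathrm{id}(t)\le2+3Nt$. Since $|e_j-e_A|(t)\le2\varepsilon t$, Lemma 1 i) yields

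$$|D_j(A,t)|\le8\varepsilon(1+mt).\tag{5}$$

By Lemma 1 ii), the $W_r'$ are independent with law $\mathcal E$. Therefore the $S_r'=\sum_{i\le r}W_i'/N_i$ are distributed as exponential order statistics, and

$$\xi_r=r\log\frac{1-e^{-S_{r+1}'}}{1-e^{-S_r'}},\qquad r\le k,$$

are independent with law $\mathcal E$.

For $r\le k+1$ we have $N_r\ge m/2$. Lemma 2 i) and Rényi's representation then give $\mathbb E(1+mS_r)^2=O(r^2)$. By (5), $\sum_{r\le k+1}\mathbb Ev_r=O(k^3\varepsilon^2)$. Lemma 1 iii) and Lemma 2 ii) now give (3).

We turn to (2). All bounds below are uniform in $r\le k+1$. By the strong law of large numbers, $mS_r/r$, $mS_r'/r$ and their reciprocals are $O_{\mathbb P}(1)$. Since $k\varepsilon\to0$, (5) implies $W_r'-W_r=O_{\mathbb P}(r\varepsilon)$. Moreover, $|W_r-N_r(S_r-S_{r-1})|\le2\varepsilon mS_r$. Hence

$$(S_r-S_{r-1})-(S_r'-S_{r-1}')=O_{\mathbb P}(r\varepsilon/m),\qquad S_r-S_r'=O_{\mathbb P}(r^2\varepsilon/m).$$

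Let $\varphi(y,s)=\log\{1+(1-e^{-y})/(e^s-1)\}$. Then $\zeta_r=r\varphi(S_{r+1}-S_r,S_r)$, and $\xi_r$ is the same expression in $S'$. We have $|\partial_y\varphi|\le1/s$ and $|\partial_s\varphi|\le y/s^2$. Changing first $y$ and then $s$, we get, for $r\le k$,

$$\zeta_r-\xi_r=O_{\mathbb P}(r\varepsilon)\{1+m(S_{r+1}'-S_r')\}.$$

Finally, $\xi_r\ge r(S_{r+1}'-S_r')/(e^{S_{r+1}'}-1)$, so $m(S_{r+1}'-S_r')=O_{\mathbb P}(1)\xi_r$. Lemma 2 iii) gives (2). ■

**Proof of Corollary 1** – We have $\sum(1+\xi_r)^2=O_{\mathbb P}(k)$. By (2) and the Cauchy–Schwarz inequality,

$$\mathcal T(w)=\sum_{r=1}^k\frac{w_r\gamma_r}{\gamma\|w\|}(\xi_r-1)+o_{\mathbb P}(k^{1/2}\Delta_n)+O_{\mathbb P}(k^{3/2}\omega).$$

By (3), $\mathbb E\,d_{TV}(\mathcal L(\xi\mid J),\mathcal E^{\otimes k})\to0$. For fixed $w$ and $\xi\sim\mathcal E^{\otimes k}$, the Berry–Esseen theorem bounds the Kolmogorov distance between the sum and $\mathcal N(0,1)$ by $O(\max|w_r|/\|w\|+|\Delta_n|)$. By Markov's inequality, the remainders are also negligible conditionally on $J$. This proves i).

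Convolution with a law on $[-h_{2,n},h_{2,n}]$ moves each quantile by at most $h_{2,n}$ (Gardes *et al.*, 2012, Lemma 1). On $(0,\beta_k)$, the unsmoothed quantile is at least $Y_{J_k}=q(k/m)(1+o_{\mathbb P}(1))$. Hence

$$\widehat\gamma-\sum w_rZ_r=O_{\mathbb P}\big(h_{2,n}/q(k/m)\big)=o_{\mathbb P}(\|w\|),$$

which proves ii). ■

**Proof of Proposition 1** – Apply Lindeberg's theorem to the second expression in Lemma 3. ■

**Proof of Theorem 2** – We give each design point a rapidly oscillating hazard with its own phase. Consecutive concomitants then have slightly correlated phases. We let the strength of this correlation vary with the level of the response, so that the concomitants reveal where the order statistics lie.

*Step 1: the model.* Let

$$\varepsilon=\min\{\overline\omega_n/(4\gamma),\,k^{-4/3}\},\qquad b=k\varepsilon.$$

Then $b\to0$ and $\liminf kb^2>0$. In case iv), $kb^2\to\infty$. Define

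$$\phi(u)=\tfrac12\sin\frac u{2\sqrt k}\quad\text{for }2\pi\sqrt k\le u\le2\pi\sqrt k\,\lceil\sqrt k\rceil,$$

and $\phi(u)=0$ elsewhere. This function is $O(k^{-1/2})$-Lipschitz and, for large $k$, vanishes beyond $7k$. With $\mathrm i^2=-1$, put

$$z_j=e^{2\pi\mathrm ij/m},\qquad f(t)=\varepsilon t\,\phi(mt)\,t^{\mathrm i/\varepsilon},\qquad\Lambda_j(t)=t+\operatorname{Im}(z_jf(t)).$$

Uniformly in $j$ and in almost every $t$,

$$\Lambda_j'(t)=1+\phi(mt)\operatorname{Re}(z_jt^{\mathrm i/\varepsilon})+O(\varepsilon\sqrt k).\tag{6}$$

So $\Lambda_j$ is a cumulative hazard for large $n$. For the finitely many other $n$, take $f=0$. Let $T_j$ have cumulative hazard $\Lambda_j$, and set $X_j=1-e^{-T_j}$ and $Y_j=q(X_j)$.

We have $|\log(\Lambda_j(t)/t)|\le\varepsilon$, and $\Lambda_j(t)=t$ outside $[2\pi\sqrt k/m,\,7k/m]$. Hence the log-quantile function of $Y_j$ is within $2\gamma\varepsilon\le\overline\omega_n/2$ of $\log q$, and equals it near zero. For large $n$, these $X_j$ are the variables of Lemma 2.

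Take $x=0$ and $h_{1,n}=1/n$. At stage $n$, assign these $m$ laws to $m$ distinct design points in $(1/(n+1),1/n]$. Put the other design points at $2$, with the same law as at $0$. Let $E$ consist of $0$ and of all these points. Since $\overline\omega_n$ is non-increasing, $\omega_n(a)\le\overline\omega_n$ for every $a$. The proofs of Lemmas 2 and 3 only use the distance between $\log q$ and the log-quantiles at the current design points. They therefore apply with $2\gamma\varepsilon$ in place of $\omega$.

*Step 2: the order statistics.* Let $\mu_r=\sum_{i\le r}m/N_i$, $u_r=mS_r$ and

$$\mathbb B_n(t)=k^{-1/2}\sum_{r\le kt}\frac m{N_r}(W_r'-1),\qquad0\le t\le1.$$

This process converges weakly to a standard Brownian motion $\mathbb B$.

Since $|f|=O(b/m)$, Lemma 1 shows that $D_j=O(b)$, and that the $W_r-W_r'$ are martingale differences of size $O(b)$. Next, with $e_j=\operatorname{Im}(z_jf)$ and $r\le k+1$,

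$$\sum_{i\le r}\frac{W_i}{N_i}-S_r=e_{A_r}(S_r)+\sum_{i<r}(e_{A_i}-e_{A_{i+1}})(S_i)=O(b/m),$$

because each term of the last sum is $O(b/m^2)$. Doob's inequality gives, uniformly in $r\le k$,

$$u_r=\mu_r+\sqrt k\,\mathbb B_n(r/k)+o_{\mathbb P}(\sqrt k).\tag{7}$$

The same holds for $r=k+1$ with $\mathbb B_n(1)$.

We have $1-e^{-\mu_r/m}=(r/m)(1+O(1/m))$. For fixed $\nu>0$, it follows that, uniformly in $\nu k\le r\le k$,

$$\sqrt k\,L_r=\mathbb B_n(1)-(k/r)\mathbb B_n(r/k)+o_{\mathbb P}(1).$$

The terms $r<\nu k$ in the first expression of Lemma 3 contribute $O(\sqrt\nu)$ in mean. Letting $\nu$ tend to zero slowly, we see that $\mathcal T_\Phi$ equals a function of $W'=(W_r')_{r\le k}$ up to $o_{\mathbb P}(1)$. Also, jointly with $\mathbb B_n$,

$$\mathcal T_\Phi\xrightarrow dG_\Phi=\|\Phi\|_2^{-1}\int_0^1\{\mathbb B(1)-\mathbb B(t)/t\}\,Q'(t)\,dt.$$

By the second expression in Lemma 3, $G_\Phi$ is standard normal. For distinct $\Phi_1,\Phi_2\in\mathcal W$, the correlation of $G_{\Phi_1}$ and $G_{\Phi_2}$ is $\int\Phi_1\Phi_2/(\|\Phi_1\|_2\|\Phi_2\|_2)<1$.

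*Step 3: consecutive concomitants.* In this step, the error bounds are non random and uniform in $r\le k+1$. Let $z_{A_r}$ be the mean of the $z_j$ over $A_r$. Since $\sum z_j=\sum z_j^2=0$ and $k/m\to0$, the means of $z_j$ and of $z_j^2$ over $A_r$ are $o(1)$. Thus (6) gives $\Lambda_{A_r}'=m(1+o(1))$.

Given $\mathcal F_{r-1}$, the density of $(J_r,u_r-u_{r-1})$ is therefore within $o(1)$, in $L^1$, of

$$m^{-1}e^{-y}\{1+\phi(mt)\operatorname{Re}(z_jt^{\mathrm i/\varepsilon})\},\qquad j\in A_r,\quad y>0,\quad t=(u_{r-1}+y)/m.$$

Consider the bounded variable $\chi_r=mf(S_r)/b=(u_r/k)\phi(u_r)S_r^{\mathrm i/\varepsilon}$. Summing over $j$ gives

$$\mathbb E(\chi_r\mid\mathcal F_{r-1})=\int_0^\infty e^{-y}\frac{mt}k\phi(mt)\,t^{\mathrm i/\varepsilon}dy+o(1)=o(1).\tag{8}$$

Indeed, $t^{\mathrm i/\varepsilon}=-\mathrm i\varepsilon mt\,\frac d{dy}t^{\mathrm i/\varepsilon}$, so an integration by parts bounds the integral by $O(b)$.

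The mean of $z_j\operatorname{Re}(z_jt^{\mathrm i/\varepsilon})$ over $A_r$ is $\frac12t^{-\mathrm i/\varepsilon}+o(1)$. The function $(u/k)\phi^2(u)$ is $O(k^{-1/2})$-Lipschitz. Hence

$$\mathbb E(z_{J_r}\chi_r\mid\mathcal F_{r-1})=\frac{u_{r-1}}{2k}\phi^2(u_{r-1})+o(1).\tag{9}$$

For $r\ge2$, Lemma 1 i) and (8) give $D_j(A_r,S_{r-1})=-b\operatorname{Im}(z_j\chi_{r-1})+o(b)$. Consequently,

$$\mathbb E(z_{J_r}-z_{A_r}\mid\mathcal F_{r-1})=\frac1{N_r}\sum_{j\in A_r}z_jD_j(A_r,S_{r-1})=\frac b{2\mathrm i}\,\overline{\chi_{r-1}}+o(b).$$

Put $\eta_r=2\mathrm i\,\overline{z_{J_{r-1}}}\,(z_{J_r}-z_{A_r})$. This is a bounded function of $J$. The last display and (9) show that, for $1\le r<k$,

$$\mathbb E(\eta_{r+2}\mid\mathcal F_{r+1})=O(b),\qquad\mathbb E(\eta_{r+2}\mid\mathcal F_r)=\frac b{16}\frac{u_r}k\Big(1-\cos\frac{u_r}{\sqrt k}\Big)+o(b).\tag{10}$$

The second formula holds on $\{u_r\le2k\}$. For $u_r\le2\pi\sqrt k$, both of its sides are $o(b)$.

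*Step 4: recovering the Brownian motion.* Let $c_r=\exp(-\mathrm i\mu_r/\sqrt k)$ and

$$R_n(t)=-\frac{32}{kb}\sum_{1\le r\le kt-1}c_r\eta_{r+2},\qquad0\le t\le1.$$

This is a function of $J$. Let $M_n(t)$ be the same sum with $\eta_{r+2}$ replaced by $\eta_{r+2}-\mathbb E(\eta_{r+2}\mid\mathcal F_{r+1})$. Then

$$\mathbb E|M_n(t)|^2=O\big((kb^2)^{-1}\big),\qquad|R_n(t)-M_n(t)|=O(1).\tag{11}$$

In $R_n-M_n$, replace conditioning on $\mathcal F_{r+1}$ by conditioning on $\mathcal F_r$. The error is a sum of at most $k$ martingale differences of size $O(1/k)$, hence $o_{\mathbb P}(1)$. By (7) and (10),

$$R_n(t)-M_n(t)=\frac1k\sum_{r\le kt}\frac rk\Big\{e^{\mathrm i\mathbb B_n(r/k)}-2c_r+c_r^2e^{-\mathrm i\mathbb B_n(r/k)}\Big\}+o_{\mathbb P}(1).$$

For $p=1,2$, we have $c_{r+1}^p-c_r^p=-\mathrm ipk^{-1/2}c_r^p(1+o(1))$ uniformly. Summing gives $\max_{l\le k}|\sum_{r\le l}c_r^p|=o(k)$. By tightness, $\mathbb B_n$ is uniformly approximated in probability by step functions on a fixed fine grid. The last two terms in braces therefore contribute $o_{\mathbb P}(1)$. Jointly with the limits of Step 2, and for finitely many $t$,

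$$R_n(t)-M_n(t)\xrightarrow dR(t):=\int_0^ts\,e^{\mathrm i\mathbb B(s)}ds.\tag{12}$$

By Lemma 1 ii), $(W_r',W_{r+1}',\dots)$ is independent of $(\mathcal F_{r-1},J_r)$. So the conditional mean of a bounded function of $W'$ given $(\mathcal F_{r-1},J_r)$ is $\mathcal F_{r-1}$-measurable. It follows that $M_n(t)$ is orthogonal to every such function. Combining this with Step 2, (11) and (12), we obtain, for bounded Lipschitz $\psi$,

$$\mathbb E\{R_n(t)\psi(\mathcal T_\Phi)\}\to\mathbb E\{R(t)\psi(G_\Phi)\}.\tag{13}$$

*Step 5: conclusion.* By (13), $\mathbb ER_n(1)\to\int_0^1se^{-s/2}ds>0$. Under $\mathcal U_{k+1}$, the $\eta_r$ are martingale differences, so $R_n(1)$ is centred. Its second moment is bounded under both laws. The Cauchy–Schwarz inequality proves i).

Let $C_\Phi(s)=\operatorname{Cov}(\mathbb B(s),G_\Phi)$, a continuous function of $s$. Then

$$\mathbb E\{R(t)e^{\mathrm iG_\Phi}\}=\int_0^ts\exp\{-(s+1)/2-C_\Phi(s)\}\,ds.\tag{14}$$

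The variables $G_\Phi$ lie in the closed linear span of $\mathbb B$. Therefore $C_\Phi\not\equiv0$, and $C_{\Phi_1}\not\equiv C_{\Phi_2}$ when $\Phi_1\ne\Phi_2$.

If $\mathcal T_\Phi$ were conditionally normal, (11) would give $\mathbb E\{R_n(t)(e^{\mathrm i\mathcal T_\Phi}-e^{-1/2})\}\to0$ for all $t$. By (13) and (14), this forces $C_\Phi\equiv0$. This proves ii).

Similarly, for some $t$ and some $\psi\in\{\cos,\sin\}$, we have $\mathbb E[R(t)\{\psi(G_{\Phi_1})-\psi(G_{\Phi_2})\}]\ne0$. Let

$$\mathcal D_n=\mathbb E\{\psi(\mathcal T_{\Phi_1})-\psi(\mathcal T_{\Phi_2})\mid J\}.$$

By (11) and (13), $\liminf\mathbb E\mathcal D_n^2>0$. Since $|\mathcal D_n|\le2$ and $\mathbb E\mathcal D_n\to0$, also $\liminf\mathbb E(\mathcal D_n)_+>0$. Choose $w=w^{\Phi_1}$ when $\mathcal D_n>0$, and $w=w^{\Phi_2}$ otherwise. Then $\mathbb E\psi(\mathcal T(w))=\mathbb E\psi(\mathcal T_{\Phi_2})+\mathbb E(\mathcal D_n)_+$, which proves iii).

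In case iv), $M_n(t)\to0$ in probability, so (12) holds for $R_n$ itself. The values of $R$ at rational points determine $e^{\mathrm i\mathbb B}$. They then determine $\mathbb B$, which is continuous and starts at zero. Thus $G_\Phi$ is a measurable function of these values, and so a limit in probability of continuous functions of finitely many of them. Applying these functions to $R_n$ and using a diagonal argument proves iv). ■

**Proof of Theorem 3** – We may assume that $0<\kappa<1/2$. Replacing $X_j$ by $F_\bullet(X_j)$ leaves $\kappa$, $\tau$ and, almost surely, $\pi$ unchanged. So we take $F_j(t)=t+f_j(t)$ on $[0,1]$, with $\sum f_j=0$ and $|f_j|\le\kappa$.

Let $t_0=1-2\kappa$. Redraw each variable exceeding $t_0$ uniformly on $(t_0,1)$. This changes the sample with probability at most $2m\kappa$. We apply Lemma 1 to the new variables, still denoted by $X_j$, with

$$\Lambda_0(t)=-\log(1-t),\qquad e_j(t)=-\log\Big(1-\frac{f_j(t\wedge t_0)}{1-t\wedge t_0}\Big).$$

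Note that $e^{-e_j}\in[1/2,3/2]$ and $|e_j(t)|\le2\kappa/(1-t)$.

*Step 1: proof of i).* Let $S$ be the minimum of $N\ge2$ of the variables, conditioned to exceed $t$. Using only two of them gives $\mathbb P(S>u)\le9(1-u)^2/(1-t)^2$. Hence $\mathbb E(1-S)^{-1}\le6/(1-t)$, and Lemma 1 i) yields

$$|D_j(A,t)|\le28N\kappa/(1-t).\tag{15}$$

For $N=1$ we have $D_j=0$.

The variables $V_j=1-e^{-\Lambda_j(X_j)}$ are independent and uniform, and $1-S_r\ge\frac23(1-V_{(r)})$. With $V_{(0)}=0$ and $N_r\ge2$,

$$\mathbb E(1-V_{(r-1)})^{-2}=\frac{m(m-1)}{N_r(N_r-1)}.$$

Thus $\mathbb Ev_r\le2\cdot42^2m^2\kappa^2$. Lemma 1 iii) bounds the distance by $42m^{3/2}\kappa+2m\kappa$, which proves i).

*Step 2: the total conditional variance.* For ii), we may pass to a subsequence along which $\tau\to\tau_0$. We claim that

$$\max_r\max_{j\in A_r}|D_j(A_r,S_{r-1})|=O_{\mathbb P}(m^{-1/2}),\qquad\sum_{r=1}^mv_r\le\tau_0^2+o_{\mathbb P}(1).\tag{16}$$

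The first bound follows from (15), since $\max_rN_r/\{m(1-V_{(r-1)})\}=O_{\mathbb P}(1)$. Fix $\nu\in(0,1)$. With probability tending to one, at most $2\nu m$ indices satisfy $S_{r-1}>1-\nu$. Their contribution to $\sum v_r$ is then at most $\nu$ times a tight sequence not depending on $\nu$. It is therefore enough to treat the other indices. The constants below may depend on $\nu$.

Put $g_j=m(f_j-\int_0^1f_j)$, so that $g_j=O(m^{-1/2})$ and $\sum_j\int_0^1g_j^2=\tau^2$. For $t\le1-\nu$ and $N=|A|\ge\nu m/2$, define the following functions of $(A,t)$:

$$\Theta=\frac1N\sum_{j\in A}(P_Ag_j-g_j)^2,\qquad\Upsilon=\frac1N\sum_{j\in A}g_j^2,\qquad\Xi=\frac1N\sum_{j\in A}(P_Ag_j)^2.$$

All three are $O(1/m)$. Removing a label $i$ from $A$ changes the minimum with probability $p_i(A,t)$, which is $O(1/m)$ by (15). So it changes $P_Ag_j$ by $O(m^{-3/2})$, and each of $\Theta,\Upsilon,\Xi$ by $O(m^{-2})$.

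For $t\le u\le1-\nu/2$ and large $m$, the minimum $S$ satisfies $\mathbb P(S>u)\le2e^{-N(u-t)}$. In the same range,

$$e_j(u)-e_j(t)=\frac{g_j(u)-g_j(t)}{m(1-t)}+O\big(\kappa(u-t)+\kappa^2\big).$$

It follows that

$$N(P_A-I)e_j(t)=\frac N{m(1-t)}(P_A-I)g_j(t)+O(m^{-3/2}).$$

By Lemma 1 i), the $D_j$ are these quantities centred over $A$, and centring reduces a sum of squares. Moreover, $N_r/\{m(1-S_{r-1})\}\to1$ in probability, uniformly over $S_{r-1}\le1-\nu$. Thus, uniformly over these indices,

$$v_r\le(1+o_{\mathbb P}(1))\,\Theta(A_r,S_{r-1})+O_{\mathbb P}(m^{-2}).\tag{17}$$

The sharp constant comes from the following inequality. For fixed $A$, the function $y=P_Ag_j$ solves $dy=(y-g_j)d\Lambda_A$. Since $(y-g_j)^2=g_j^2-y^2+2y(y-g_j)$, we get

$$\Theta\,d\Lambda_A\le\Upsilon\,d\Lambda_A+d\Xi.\tag{18}$$

Let $\sigma=\min\{1-\nu,\,S_{\lfloor(1-\nu/2)m\rfloor}\}$. This stopping time equals $1-\nu$ with probability tending to one. Integrate (18) up to $\sigma$, with $A=A_r$ on $(S_{r-1},S_r]$. The terms in $\Xi$ telescope to $O(1/m)$, because each removal changes $\Xi$ by $O(m^{-2})$.

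The measure $d\Lambda_{A_r}$ on these intervals is the compensator of the process counting the $S_r$. The integrands $\Theta$ and $\Upsilon$ are predictable and $O(1/m)$. Each integral therefore differs from the corresponding sum over the $S_r$ by a centred variable of variance $O(1/m)$. Replacing $A_r$ by $A_{r+1}$ in these sums costs $O(1/m)$. Hence

$$\sum_{S_r\le\sigma}\Theta(A_{r+1},S_r)\le\sum_{S_r\le\sigma}\Upsilon(A_{r+1},S_r)+o_{\mathbb P}(1)=U+o_{\mathbb P}(1),$$

where

$$U=\sum_{i\ne j}\frac{g_j(X_i)^2}{m(1-X_i)}\,\mathbb 1\{X_i\le1-\nu,\ X_j>X_i\}=O(1).$$

Changing one variable changes $U$ by $O(1/m)$. The Efron–Stein inequality gives $\operatorname{Var}U=O(1/m)$. Since $\sum_idF_i=m\,dt$,

$$\mathbb EU\le\sum_j\int_0^{1-\nu}g_j(t)^2\,\frac{1-F_j(t)}{1-t}\,dt\le(1+\kappa/\nu)\tau^2.$$

Together with (17) and $v_1=O(1/m)$, this proves (16).

*Step 3: the likelihood ratio.* Let $\mathbb P$ be the law of $(J_r,S_r)_{r\le m}$. Define $\mathbb Q$ by drawing $J_r$ uniformly from $A_r$, and then $S_r$ from its $\mathbb P$-conditional law given $(\mathcal F_{r-1},J_r)$. The ranking is uniform under $\mathbb Q$, and

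$$\frac{d\mathbb P}{d\mathbb Q}=\prod_r\{1+D_{J_r}(A_r,S_{r-1})\}.$$

Append $\lfloor m(\tau_0^2-\sum v_r)_+\rfloor$ conditionally independent signs, with mean $m^{-1/2}$ under $\mathbb P$ and mean zero under $\mathbb Q$. This cannot decrease the total variation distance. Each sign is a further step of the same form, with $D=\pm m^{-1/2}$ and $v=1/m$. By (16), the sum of all the $v$'s now tends to $\tau_0^2$ in $\mathbb P$-probability. Let $\Pi$ be the enlarged likelihood ratio.

Discard from $\log\Pi$ the steps at which $\max_j|D_j|>m^{-1/4}$. This rule is predictable, and by (16) it discards nothing with probability tending to one. Each remaining term $\log(1+D)$ is $O(m^{-1/4})$. Under $\mathbb P$, its conditional mean is $v\{1/2+O(m^{-1/4})\}$ and its conditional variance is $v\{1+O(m^{-1/4})\}$.

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that $\log\Pi$ converges in distribution under $\mathbb P$ to $\mathcal N(\tau_0^2/2,\tau_0^2)$. For the enlarged laws, we conclude that

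$$d_{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}(1-\Pi^{-1})_+\to\mathbb P\big(|\mathcal N(0,1)|\le\tau_0/2\big).$$

Since $2m\kappa\to0$, (4) follows. ■

## References

Aldous, D., Diaconis, P. 1986. Shuffling cards and stopping times, American Mathematical Monthly, 93, 333–348.

Bayer, D., Diaconis, P. 1992. Trailing the dovetail shuffle to its lair, Annals of Applied Probability, 2, 294–313.

Bingham, N.H., Goldie, C.M., Teugels, J.L. 1987. Regular Variation, Cambridge University Press.

Bugni, F.A., Canay, I.A., Kim, D. 2026. Approximating an ideal experiment with induced order statistics, arXiv:2603.07255.

Cox, D.R. 1975. Partial likelihood, Biometrika, 62, 269–276.

Daouia, A., Gardes, L., Girard, S., Lekina, A. 2011. Kernel estimators of extreme level curves, Test, 20, 311–333.

Falk, M., Hüsler, J., Reiss, R.-D. 2004. Laws of Small Numbers: Extremes and Rare Events, 2nd edition, Birkhäuser.

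Gardes, L., Girard, S. 2010. Conditional extremes from heavy-tailed distributions: an application to the estimation of extreme rainfall return levels, Extremes, 13, 177–204.

Gardes, L., Girard, S., Lekina, A. 2010. Functional nonparametric estimation of conditional extreme quantiles, Journal of Multivariate Analysis, 101, 419–433.

Gardes, L., Guillou, A., Schorgen, A. 2012. Estimating the conditional tail index by integrating a kernel conditional quantile estimator, Journal of Statistical Planning and Inference, 142, 1586–1598.

Gardes, L., Stupfler, G. 2014. Estimation of the conditional tail index using a smoothed local Hill estimator, Extremes, 17, 45–75.

Hall, P., Heyde, C.C. 1980. Martingale Limit Theory and Its Application, Academic Press.

Morris, B. 2009. Improved mixing time bounds for the Thorp shuffle and L-reversal chain, Annals of Probability, 37, 453–477.

Sellke, M., Shi, J., Wang, J. 2025. Universality of cutoff for riffle shuffling, arXiv:2510.22783.

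Turvey, L. 2026. Permutations from ranking independent random variables, arXiv:2610.11895.

Vila, R., Almeida, F. 2026. Characterizations of independence between order statistics and rank indicators, arXiv:2608.05428.

Watson, G.S. 1961. Goodness-of-fit tests on a circle, Biometrika, 48, 109–114.
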